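\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{url}
\usepackage{cite}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{Identifiability of Two-Component Beta Mixtures\\Using Endpoint Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Different mixtures of Beta distributions can have the same density, which makes their parameters ambiguous. Ahmad, Murphy and Krylov showed that this cannot happen to a mixture of two components whose shape parameters do not differ by an integer vector. Their proof examines the poles and residues of a Mellin transform. We prove the same theorem in a few lines of calculus, by dividing two competing representations by one component and letting the variable tend to zero. No transform, infinite series, analytic continuation or auxiliary lemma is used. As a complement, we list all two-component Beta mixtures that are not identifiable.
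\end{abstract}

\section{Introduction}

Beta mixtures are a standard model for scores and proportions drawn from a heterogeneous population. Their components have the densities
\begin{equation}
    f(x;\alpha,\beta)=\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\beta)}\,x^{\alpha-1}(1-x)^{\beta-1},
    \label{eq:pdf}
\end{equation}
where $x\in(0,1)$ and $\alpha,\beta>0$. In object re-identification, Ahmad, Murphy and Krylov~\cite{amk} fit two such components to the cosine similarities of image pairs, and use the fitted weights to decide how many pairs to discard as mislabeled. For the weights to have this meaning, the mixture must be {\it identifiable}: its density must determine its components and their weights.

The main theorem of~\cite{amk} guarantees this whenever the two pairs of shape parameters are not congruent modulo $\mathbb{Z}^2$. Our proof of it rests on the observation that the five parameters need not be recovered one by one. If two sums of two terms are equal and share one term, then they share the other. It is therefore enough to match a single component, and the one that dominates near $x=0$ can be matched by a linear approximation.

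This note provides the following:
\begin{itemize}
\item A short, self-contained proof of the theorem of~\cite{amk} at full strength, with no restriction on the competing two-component mixture (Sec.~\ref{sec:main}).
\item An exact description of the non-identifiable mixtures (Sec.~\ref{sec:exc}). This is an application of the theorem and plays no part in its proof.
\end{itemize}

\section{Related work in mixture identifiability}
\label{sec:related}

Teicher~\cite{teicher} proved that finite Gaussian and Gamma mixtures are identifiable by isolating the component whose transform dominates in a limit. Yakowitz and Spragins~\cite{ys} showed that identifiability of all finite mixtures from a family is equivalent to linear independence of the family. For the Beta family this fails, as noted by K.~E.~Ahmad and Al-Hussaini~\cite{aah}, so some restriction on the parameters is necessary.

We know of two earlier routes to Theorem~\ref{th:1} below. The original proof~\cite{amk} continues the Mellin transform of the mixture beyond its domain of convergence and reads the first shape parameters from its poles. The second shape parameters come from counting poles when they are integers, and otherwise from residues, which are evaluated with a lemma on the Gamma function. More recently, Nguyen and Gupta~\cite[Lemma~16]{ng} showed that any linear relation among Dirichlet densities splits into one relation for each congruence class of parameters modulo the integer lattice. This implies Theorem~\ref{th:1}, and also covers more components and higher dimensions. Their argument uses a change of variables, binomial series, a uniqueness lemma for infinite exponential sums, and analytic continuation.

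We borrow the idea of a dominant component from~\cite{teicher} and the opening reduction by symmetry from~\cite{amk}. The incompatibility of integer and non-integer exponents underlies both~\cite{amk} and~\cite{ng}. Here it is reduced to the fact that a non-integer power of $x$ is not smooth at zero, and the residue computation of~\cite{amk} is replaced by the tangent line to $(1-x)^s$.

Finally, the abstract of Tang's thesis~\cite{tang} announces a closed-form test for non-identifiability of Beta mixtures. We have not compared that test with the list in Sec.~\ref{sec:exc}, and we claim no priority for the list.

\section{Two-component mixtures identifiability}
\label{sec:main}

Throughout, $y=1-x$. A {\it representation} of a density $F$ is an identity $F=u_1+u_2$, where $u_j=\pi_jf(x;a_j,b_j)$ and $\pi_j>0$. Integration gives $\pi_1+\pi_2=1$, and representations that differ only in the order of their terms are regarded as equal. The function $u_j$ determines $\pi_j$ through its integral, and $a_j,b_j$ through its orders at $0$ and $1$. We allow the two components to coincide, so a mixture with a zero weight is covered by splitting its remaining component into halves. By continuity, two mixtures with the same distribution agree at every point of $(0,1)$.

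\begin{theorem}[Ahmad, Murphy and Krylov]\label{th:1}
Suppose that $(a_1,b_1),(a_2,b_2)\in\mathbb{R}^2_{>0}$ satisfy $(a_1,b_1)-(a_2,b_2)\notin\mathbb{Z}^2$. Then for every $\pi\in(0,1)$ the density
\begin{equation}
    F(x)=\pi f(x;a_1,b_1)+(1-\pi)f(x;a_2,b_2)
    \label{eq:mix}
\end{equation}
has exactly one representation as a mixture of two Beta distributions.
\end{theorem}

\begin{IEEEproof}
Write Eq.~\ref{eq:mix} as $F=u_1+u_2$, and let $F=u_3+u_4$ be any representation. Exchanging $x$ and $y$ if necessary, we may assume that $a_1-a_2\notin\mathbb{Z}$. Label the terms so that $a_1<a_2$ and $a_3\le a_4$. As $x\to0^+$, the two sums are asymptotic to positive multiples of $x^{a_1-1}$ and $x^{a_3-1}$, so $a_3=a_1$. Dividing $u_1+u_2=u_3+u_4$ by $u_1$ therefore gives
\begin{equation}
    1+Ax^{d}y^{p}=By^{q}+Cx^{h}y^{r},
    \label{eq:key}
\end{equation}
where $A,B,C>0$, $p,q,r\in\mathbb{R}$, $h=a_4-a_1\ge0$, and $d=a_2-a_1>0$ is not an integer.

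Then $h$ is not an integer either. Otherwise, solving Eq.~\ref{eq:key} for $x^d$ would extend $x^d$ to a smooth function on $(-1,1)$, although its derivative of order $\lceil d\rceil$ is unbounded near $0$.

In particular $h>0$, and letting $x\to0^+$ in Eq.~\ref{eq:key} gives $B=1$. Since $y^s=1-sx+o(x)$ for every real $s$, Eq.~\ref{eq:key} now yields
\begin{equation*}
    Cx^{h}-Ax^{d}=qx+o(x).
\end{equation*}
The left-hand side is identically zero or asymptotic to a nonzero multiple of $x^{\min(d,h)}$. As $\min(d,h)\neq1$, this forces $q=0$. Hence $u_3/u_1=By^q=1$. Thus $u_3=u_1$, and subtraction gives $u_4=u_2$.
\end{IEEEproof}

The hypothesis cannot simply be dropped. For instance, $1+x=y+2x$ translates into
\begin{equation*}
    \tfrac23f(x;1,1)+\tfrac13f(x;2,1)=\tfrac13f(x;1,2)+\tfrac23f(x;2,1).
\end{equation*}
Such cases are negligible, which is the second form of the result stated in~\cite{amk}.

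\begin{theorem}\label{th:2}
For all $(a_1,b_1,a_2,b_2)\in\mathbb{R}^4_{>0}$ outside a set of Lebesgue measure zero, the mixture in Eq.~\ref{eq:mix} is identifiable for every $\pi\in(0,1)$. In particular, it is identifiable with probability $1$ when the shape parameters are drawn from an absolutely continuous distribution.
\end{theorem}

\begin{IEEEproof}
The parameters excluded from Theorem~\ref{th:1} lie on the planes $\{a_1-a_2=m,\ b_1-b_2=n\}$ with $m,n\in\mathbb{Z}$. These are countably many null sets.
\end{IEEEproof}

\section{Non-identifiable mixtures}
\label{sec:exc}

Theorem~\ref{th:1} reduces the search for all exceptions to a question about polynomials. Apart from the linear relation $x+y=1$, only three identities turn out to matter:
\begin{equation}
\begin{gathered}
    1+x^2=2x+y^2,\qquad 1+y^2=2y+x^2,\\
    x+y^2=y+x^2.
\end{gathered}
\label{eq:quad}
\end{equation}

\begin{theorem}\label{th:3}
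Let $F$ be given by Eq.~\ref{eq:mix} with $\pi\in(0,1)$ and any distinct $(a_1,b_1),(a_2,b_2)\in\mathbb{R}^2_{>0}$. Put $a=\min(a_1,a_2)$, $b=\min(b_1,b_2)$ and $P=F/(x^{a-1}y^{b-1})$. Then $F$ has more than one representation if and only if
\begin{itemize}
\item[(i)] $(a_1,b_1)-(a_2,b_2)\in\{\pm(1,0),\pm(0,1),\pm(1,-1)\}$, or
\item[(ii)] $P$ is a constant multiple of one of the three polynomials in Eq.~\ref{eq:quad}.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
In case (ii), the two sides of the relevant identity give two representations. In case (i), $P$ is a positive combination of two of $1,x,y$, so $P=sx+ty$ with $s,t>0$. By symmetry let $s\ge t$. A different representation comes from $P=t+(s-t)x$ if $s>t$, and from $P=t/2+t/2$ if $s=t$, when $F$ is a single Beta density.

Conversely, suppose that $F$ has a second representation. By Theorem~\ref{th:1}, the parameters within each representation differ by an integer vector. The orders of $F$ at $0$ and $1$ show that both representations have the same minima $a$ and $b$. Hence $P$ is a polynomial with two different expressions, each of one of the forms
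\begin{equation*}
    s+tx^my^n\ \ (m,n\ge0),\qquad sx^m+ty^n\ \ (m,n\ge1),
\end{equation*}
with $s,t>0$ and integer exponents. If $\deg P\le1$, the first form requires $m+n\le1$, and the second requires $m=n=1$, since otherwise $P''>0$ on $(0,1)$. This gives (i). Assume from now on that $\deg P\ge2$.

The first form with $m,n\ge1$ exceeds $P(0)=P(1)=s$ throughout $(0,1)$, whereas all the other expressions are convex there. If one expression were of this kind, both would be, and they would coincide because they share the term $P(0)$. So an expression of the first form is either $P(0)+tx^k$, which increases, or $P(1)+ty^k$, which decreases, with $k=\deg P$. It follows that at most one of the two expressions has the first form.

If exactly one does, then by symmetry we may write
\begin{equation*}
    c+c'x^k=sx^m+ty^n,\qquad c,c'>0,\quad k\ge2.
\end{equation*}
The first derivatives at $0$ give $m=1$ and $s=nt$. The second derivatives then give $c'k(k-1)x^{k-2}=tn(n-1)y^{n-2}$ on $(0,1)$, so $k=n=2$. Thus $P=t(2x+y^2)$, and (ii) holds.

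If neither does, both expressions have the coefficients $s=P(1)$ and $t=P(0)$, say $sx^m+ty^n=sx^k+ty^l$ with $m<k$. Then
\begin{equation*}
    s(x^m-x^k)=t(y^l-y^n),
\end{equation*}
and positivity on $(0,1)$ gives $l<n$. The left-hand side has a simple zero at $x=1$, and the right-hand side has a simple zero at $x=0$, so $l=m=1$. Differentiating twice gives $sk(k-1)x^{k-2}=tn(n-1)y^{n-2}$, whence $k=n=2$ and $s=t$. Thus $P=s(x+y^2)$, and (ii) holds again.
\end{IEEEproof}

For example, the equal mixture of $f(x;1,5)$ and $f(x;5,1)$, which initializes the estimation in~\cite{amk}, falls outside Theorem~\ref{th:1}. It is nevertheless identifiable, since its parameters differ by $(-4,4)$ and $P$ has degree four.

\section{Conclusion}

The identifiability theorem of~\cite{amk} follows from the behavior of the density at one endpoint. Smoothness transfers the non-integer gap to any competing representation, a linear approximation matches the dominant component, and the other component is obtained by subtraction. Among the mixtures that the theorem leaves out, uniqueness fails only through the relation $x+(1-x)=1$ and the three quadratic identities in Eq.~\ref{eq:quad}.

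\end{document}
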